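# Conditional Speedup Theorems for NP: Optimal Proof Systems for SAT versus TAUT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Does SAT have an algorithm that is optimal on satisfiable formulas or, equivalently, a p-optimal proof system? Does TAUT have a p-optimal proof system? These two old questions are independent relative to oracles. We show that standard assumptions connect them. All hardness and security assumptions below are against circuits of some explicit superpolynomial size, at all large lengths.

1. Assume that $\mathsf{NP}\cap\mathsf{coNP}$ is hard on average and that promise-BPP = promise-P. Then TAUT has a p-optimal proof system *if and only if* every language in $\mathsf{NP}\cap\mathsf{coNP}$ has one. In particular, a p-optimal proof system for SAT yields one for TAUT. This links the two branches of Pudlák's conjectures on feasible incompleteness (Bull. Symb. Log. 2017).
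2. Assume that non-interactive witness indistinguishable proofs (NIWIs) exist and that no propositional proof system is subexponentially optimal. Then *no* worst-case hard language in NP has a p-optimal proof system. Every paddable such language has a *speedup*: each algorithm deciding it takes superpolynomial time on some polynomial-time decidable set of yes-instances.
3. Assume NIWIs, promise-BPP = promise-P, and the quadratic residuosity assumption. Then Quadratic Residuosity has an optimal algorithm if and only if TAUT has a p-optimal proof system.

We also get an exponential speedup for SAT on a samplable distribution. For this we assume that $\mathsf{NP}\cap\mathsf{coNP}$ is subexponentially hard on average and that no propositional proof system is infinitely-often subexponentially optimal.

Our results continue the work of Ilango (FOCS 2025) and of Goldberg, Juvekar and Kabanets (ECCC 2026) on combining cryptography with proof complexity.

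# Contents

1. Introduction
2. Preliminaries
3. SAT versus TAUT
4. Speedup for Hard Languages in NP
5. Open Questions

# 1 Introduction

Levin's paper on NP-completeness [Lev73] also proves that every NP *search* problem has an optimal algorithm. On every instance that has a solution, this algorithm is at most polynomially slower than any competitor. It is a long-standing open problem whether the same is true of the *decision* problem SAT on satisfiable formulas [Sad99; Mes99; KM00]. Self-reducibility does not settle the matter, since an algorithm may be fast on a formula and slow on its restrictions.

The problem is really about witnesses. A satisfying assignment is only one kind of efficiently checkable evidence of satisfiability. The non-Levin reductions of Goldberg, Juvekar and Kabanets [GJK26] give another kind. Under assumptions from cryptography and proof complexity, a small circuit for a function built from $\varphi$ convinces a randomized verifier that $\varphi$ is satisfiable. Yet an assignment cannot, in general, be recovered from that circuit.

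Is there a *weakest* kind of evidence, into which every other kind can be efficiently translated? This is what a p-optimal proof system for SAT would be. One exists exactly when SAT has an algorithm that is optimal on satisfiable formulas [Sad99].

**Two branches of conjectures.** Krajíček and Pudlák [KP89] conjectured that TAUT has no p-optimal proof system, and even no optimal one. A strengthening of this conjecture is the proof complexity assumption of [Ila25; GJK26]. In Pudlák's survey [Pud17], the related conjectures fall into two branches.

- The non-existence of complete problems for disjoint NP-pairs, or for UP, implies that TAUT has no p-optimal proof system.
- The non-existence of complete problems for disjoint coNP-pairs, or for TFNP, implies that SAT has no p-optimal proof system.

The first branch concerns universal statements and the second concerns existential ones. Neither conclusion implies the other relative to all oracles [Kha22; Dos20].

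We show that, under standard assumptions, the first conclusion does imply the second. In fact, the optimality problem for TAUT becomes *equivalent* to the optimality problem for a single language in $\mathsf{NP}\cap\mathsf{coNP}$, although no such language is expected to be coNP-hard.

## 1.1 Our Results

We begin with the notions used in the statements. Formal definitions are in Section 2.

**Optimality and speedup.** A proof system for a language is *p-optimal* if proofs in any other system for that language can be translated into it in polynomial time. It is *P/poly-optimal* if polynomial-size circuits can do the translation. We abbreviate "propositional proof system" to PPS.

A language $L$ *has a speedup* if, for every algorithm $A$ deciding $L$, there is a set $S\subseteq L$ in P on which the running time of $A$ is not polynomially bounded. Testing for $S$ before running $A$ then gives a correct algorithm that is superpolynomially faster on infinitely many inputs. That algorithm can be sped up in turn.

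**Hardness.** All our hardness and security assumptions are against circuits of size $h(m)$, for all large $m$. Here $h$ is any efficiently computable superpolynomial function, such as $m^{\log\log m}$.

A language is *hard* if such circuits cannot decide it. It is *hard on average* if they cannot predict it with advantage $1/h(m)$ on some samplable distribution. Average-case hardness of $\mathsf{NP}\cap\mathsf{coNP}$ follows from one-way permutations [GL89] or from the quadratic residuosity assumption [GM84], at this level of security.

Our first result needs no cryptographic primitive.

**Theorem 1** (SAT versus TAUT)**.** *Assume the following:*

1. (HARDNESS) *some language in $\mathsf{NP}\cap\mathsf{coNP}$ is hard on average, and*
2. (DERANDOMIZATION) *promise-BPP = promise-P.*

*Then the following are equivalent:*

- *(a) TAUT has a p-optimal proof system;*
- *(b) every language in $\mathsf{NP}\cap\mathsf{coNP}$ has a p-optimal proof system;*
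- *(c) every paddable language in $\mathsf{NP}\cap\mathsf{coNP}$ has an optimal algorithm.*

*In particular, if SAT has a p-optimal proof system, then so does TAUT. Moreover, an optimal PPS exists if and only if every language in $\mathsf{NP}\cap\mathsf{coNP}$ has a P/poly-optimal proof system.*

**Corollary 2** (Pudlák's conjectures)**.** *Under the assumptions of Theorem 1, SAT has no p-optimal proof system, and has a speedup, provided that any one of the following holds:*

- *TAUT has no p-optimal proof system;*
- *there is no complete disjoint NP-pair;*
- *UP has no many-one complete language;*
- *$\mathsf{NP}\cap\mathsf{coNP}$ has no many-one complete language.*

**Speedup for every hard problem.** With a NIWI, we can treat an arbitrary language in NP, and worst-case hardness suffices.

**Theorem 3** (Conditional speedup theorem for NP)**.** *Assume the following:*

1. (CRYPTO) *there is a superpolynomially secure NIWI, and*
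2. (PROOF COMPLEXITY) *there is no subexponentially optimal PPS.*

*Then, for every hard language $L\in\mathsf{NP}$,*

- *$L$ has no p-optimal proof system, and not even a P/poly-optimal one, and*
- *if $L$ is paddable, then $L$ has a speedup.*

The language need not be NP-complete. For example, the first conclusion applies to Graph Isomorphism and to MCSP, if they are hard. The two assumptions of [GJK26], together with promise-BPP = promise-P, imply both assumptions of Theorem 3 and also the hardness of SAT (Corollary 25).

For languages in $\mathsf{NP}\cap\mathsf{coNP}$ with hard planted instances, NIWIs and derandomization give an exact equivalence (Theorem 24). Here is a concrete case.

**Theorem 4** (Quadratic Residuosity)**.** *Assume the following:*

1. (CRYPTO) *there is a superpolynomially secure NIWI, and the quadratic residuosity assumption holds with superpolynomial security, and*
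2. (DERANDOMIZATION) *promise-BPP = promise-P.*

*Then the problem of deciding whether $y$ is a square modulo $N$ has an optimal algorithm if and only if TAUT has a p-optimal proof system.*

**Exponential speedup.** Stronger parameters make the speedup exponential. They also make the slow instances easy to generate.

**Theorem 5** (Conditional exponential speedup for SAT)**.** *Assume the following:*

1. (HARDNESS) *some language in $\mathsf{NP}\cap\mathsf{coNP}$ is $2^{m^\delta}$-hard on average, for some $\delta>0$, and*
2. (PROOF COMPLEXITY) *no PPS is infinitely-often subexponentially optimal.*

*Then for every deterministic algorithm $A$ deciding SAT, there are a set $S\subseteq\mathsf{SAT}$ in P, a polynomial-time sampler $G$ with all outputs in $S$, and $\varepsilon>0$ such that, for all large $n$,*

$$\Pr_{\varphi\sim G(1^n)}\big[A(\varphi)\text{ halts within }2^{n^\varepsilon}\text{ steps}\big]\le 2^{-n^\varepsilon}.$$

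All of these results are conditional. We do not prove that SAT or TAUT lacks a p-optimal proof system. Nor do we show that a p-optimal proof system for TAUT yields one for SAT.

## 1.2 Comparison to Related Work

**Optimal proof systems for NP.** Köbler and Messner [KM00; BKM09] characterized when the *standard* proof system for SAT is p-optimal. That would make all of TFNP easy, so ordinary hardness assumptions rule it out. They do not rule out a stronger system that takes the totality of the hard search problem as an axiom. Excluding *all* systems was known to follow from the non-existence of a TFNP-complete problem [KM00; BKM09; Pud17].

Having a p-optimal proof system is inherited downward under many-one reductions [KMT03]. Theorems 1 and 4 transfer it upward, from a language in $\mathsf{NP}\cap\mathsf{coNP}$ to a coNP-complete one.

**Oracle separations.** Khaniki [Kha22] constructed an oracle relative to which no optimal PPS exists but SAT has a p-optimal proof system. Dose [Dos20] arranged for all four conditions of Corollary 2 to hold while SAT has a p-optimal proof system. So a relativizing proof of Corollary 2 needs some additional assumption. To our knowledge, the implication was not previously known under any standard hardness assumption.

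**Speedup.** Blum [Blu67] used diagonalization to construct languages with a speedup on almost all inputs. Our speedups hold on infinitely many inputs, but they apply to natural problems. The equivalence between optimal algorithms and p-optimal proof systems is due to [KP89] for TAUT, [Sad99] for SAT, and [Mes99] for all paddable languages. Messner [Mes99] also proved, unconditionally, that E-hard languages have no p-optimal proof systems.

**Cryptography and hard tautologies.** Ilango [Ila25], building on [FLS90; KZ20], uses a NIWI for the statement "$x\in L$ or $\psi$ is satisfiable", where $\psi$ is unsatisfiable but hard to refute. An efficient attack on this system is itself a refutation of $\psi$. The same principle is used in [GJK26] to prove NP-hardness results and circuit lower bounds for $\mathsf{NP}\cap\mathsf{coNP}$.

Section 4 uses Ilango's construction and this principle. What is new there is to treat a translation between proof systems as the attack, and to test it in the worst case. Section 3 also treats a translation as a refutation, but it uses a different construction that needs no NIWI.

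## 1.3 Our Techniques

By [KP89], to obtain a p-optimal PPS it suffices to find one PPS that efficiently refutes every P-uniform sequence $\{\psi_n\}$ of unsatisfiable circuits. We will use translations between proof systems for an NP language as these refutations.

**Proof sketch of Theorem 1.** Let $L\in\mathsf{NP}\cap\mathsf{coNP}$ be hard on average, and let $Q$ be a p-optimal proof system for SAT. Consider the NP statement

$$\psi_n\big(L(x_1),\dots,L(x_k)\big)=0. \tag{1}$$

Since $\psi_n$ is unsatisfiable, (1) is true for every tuple $\bar x$. So a sound proof system may take all these statements as axioms. By p-optimality, an efficient algorithm $T$ maps each $\bar x$ to a $Q$-proof of (1).

A verifier cannot check that $T$ succeeds on all tuples. It can check that $T$ succeeds on *most* tuples, and this is enough. Suppose that $\psi_n(z)=1$, and draw each $x_i$ conditioned on $L(x_i)=z_i$. Then (1) is false, so $T$ must fail. These tuples are indistinguishable from ordinary ones, so $T$ fails on most ordinary tuples too.

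Thus the hardness of $L$ spreads a single satisfying assignment over almost all inputs of $T$. The verifier relies only on the soundness of $Q$ and the hardness of $L$. Neither depends on the sequence $\{\psi_n\}$.

Theorem 5 uses the same argument, with a time-bounded run of $A$ in place of $T$.

**Proof sketch of Theorems 3 and 4.** Now $Q$ proves only statements of the form $x\in L$, so (1) is unavailable. Instead we use NIWI proofs of "$x\in L$ or $\psi_n$ is satisfiable". They form a sound proof system for $L$, so some $T$ translates them into $Q$-proofs.

If $\psi_n$ were satisfiable, a small circuit could produce such a NIWI proof for any $x$ and run $T$ on it. By witness indistinguishability, it would obtain a $Q$-proof when $x\in L$. It would never obtain one when $x\notin L$. So it would decide $L$.

A working translation therefore refutes $\psi_n$. For Theorem 3 we test it on all instances of length at most $n^\varepsilon$. For Theorem 4 we test it on planted instances.

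## 1.4 Further Related Work

Optimal proof systems exist if one allows one bit of advice [CK07], and optimal acceptors exist in a heuristic setting [HIMS12]. Recent oracle results on optimal proof systems appear in [EG25; Egi26]. Krajíček [Kra26] studies Ilango's construction from the viewpoint of proof complexity. Chen and Flum [CF10] show that TAUT has a p-optimal proof system exactly when a certain logic captures polynomial time, so this condition can be added to the equivalences in Theorems 1 and 4.

Hiding bits behind a hard predicate, as in (1), is familiar from the hidden-bits method [FLS90]. Hard functions in $\mathsf{NP}\cap\mathsf{coNP}$ also appear in Razborov's candidate hard tautologies [Raz15].

**Remainder of the paper.** Section 2 gives definitions and standard lemmas. Section 3 proves Theorem 1, Corollary 2 and Theorem 5. Section 4 proves Theorems 3 and 4. Section 5 lists open questions.

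# 2 Preliminaries

## 2.1 Basics

Circuits have fan-in two. Their size counts inputs and gates other than negations and constants. So fixing inputs or negating the output does not increase size. We write $|\psi|$ for the length of the description of $\psi$, which is at least its number of inputs.

Circuits read and write strings of length at most $m$ through the encoding $x\mapsto x10^{m-|x|}$. We identify a language $L$ with its characteristic function. We write $L_{\le m}$ for the function on $m+1$ bits that accepts exactly the encodings of members of $L$.

**Definition 6** (Superpolynomial Bound)**.** A *superpolynomial bound* is a function $h:\mathbb N\to\mathbb N$, computable in time $\mathsf{poly}(m)$, such that $h(m)\le 2^m$ and, for every $c$, we have $h(m)\ge m^c$ for all large $m$.

**Definition 7** (Hard Languages)**.** In each item, the condition must hold for some superpolynomial bound $h$ and all large $m$.

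1. $L$ is *hard* if $L_{\le m}$ has no circuit of size at most $h(m)$.
2. $L$ is *hard on average*, or *$h$-hard on average*, if there is a distribution $D_m$, samplable in time $\mathsf{poly}(m)$, such that every circuit $C$ of size at most $h(m)$ satisfies
$$\Pr_{x\sim D_m}[C(x)=L(x)]<\frac12+\frac1{h(m)}.$$
We write $\ell(m)$ for a polynomial bound on the length of the samples.
3. $L\in\mathsf{NP}$ *has hard planted instances* if, for some witness relation $R$ for $L$, there is a $\mathsf{poly}(m)$-time sampler of pairs $(x,w)\in R$ with $|x|\le m$ such that the following holds. Every circuit of size at most $h(m)$ that accepts only members of $L$ accepts the sampled $x$ with probability less than $1/4$.

The minimum of two superpolynomial bounds is again one, so a single $h$ can serve several assumptions. By resetting finitely many values of $h$ to $0$, we may assume that each condition holds *whenever* $h(m)>0$. We use this convention throughout, including for Definition 16.

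If promise-BPP = promise-P, there is a deterministic polynomial-time algorithm $\mathsf{Test}$ that accepts every circuit with acceptance probability at least $2/3$, and rejects every circuit with acceptance probability at most $1/3$. Without that assumption, we use the following consequence of Umans's generator.

**Lemma 8** ([Uma03])**.** *There are a constant $g$ and a deterministic algorithm with the following property. It is given the truth table of a function on $r$ bits that has no circuit of size $s^g$, and a circuit $C$ of size at most $s$. In time $2^{O(r)}$, it outputs the acceptance probability of $C$ up to additive error $1/s$.*

## 2.2 Proof complexity

**Definition 9** (Proof System [CR79])**.** A *proof system* for $K$ is a polynomial-time function $Q:\{0,1\}^*\to K\cup\{\bot\}$ whose range contains $K$. If $Q(\sigma)=x$, then $\sigma$ is a *$Q$-proof* of $x$. The length of a shortest one is $Q\text{-}\mathsf{size}(x)$.

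A *PPS* is a proof system for the set of unsatisfiable circuits. This set is polynomial-time isomorphic to TAUT [BH77], so we also call a PPS a proof system for TAUT. Every PPS that we construct is understood to accept truth-table refutations as well. Completeness is then automatic, and finitely many exceptional circuits never matter.

**Definition 10** (Optimality)**.** A function $t$ *translates* $W$ into $Q$ if $Q(t(\sigma))=W(\sigma)$ whenever $W(\sigma)\ne\bot$. A proof system $Q$ for $K$ is

- *p-optimal* if every proof system for $K$ has a polynomial-time translation into $Q$;
- *P/poly-optimal* if every proof system for $K$ has a translation into $Q$ computed by polynomial-size circuits;
- *optimal* if every proof system for $K$ has a translation into $Q$ with polynomially bounded output length;
- *subexponentially optimal* if, for every proof system $W$ for $K$ and every $\varepsilon>0$, all but finitely many $x\in K$ satisfy $Q\text{-}\mathsf{size}(x)\le 2^{W\text{-}\mathsf{size}(x)^\varepsilon}$.

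Each of these properties implies the next.

A *uniform unsatisfiable sequence* is a sequence $\Psi=\{\psi_n\}$ of unsatisfiable circuits such that $\psi_n$ is computable in time $\mathsf{poly}(n)$. Any PPS can be extended by declaring $1^n$ to be a proof of $\psi_n$. Hence an optimal PPS has polynomial-size proofs of every such sequence, and a subexponentially optimal PPS has proofs of size $2^{n^{o(1)}}$.

We use the infinitely-often assumption only through the following characterization, which the reader may take as its definition.

**Theorem 11** ([KP89; Ila25]; see [GJK26, Theorem 11])**.** *No PPS is infinitely-often subexponentially optimal if and only if the following holds. For every PPS $\mathcal L$, there are a uniform unsatisfiable sequence $\Psi$ and $\gamma>0$ such that $\mathcal L\text{-}\mathsf{size}(\psi_n)\ge 2^{n^\gamma}$ for all large $n$.*

The next two lemmas are standard. We include proofs because we need several variants.

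**Lemma 12** (Reflection, after [KP89])**.** *Let $\mathcal L$ be a PPS.*

1. *If, for every uniform unsatisfiable sequence, an $\mathcal L$-proof of $\psi_n$ can be computed in time $\mathsf{poly}(n)$, then a p-optimal PPS exists.*
2. *If every such sequence has $\mathcal L$-proofs of size $\mathsf{poly}(n)$, then a P/poly-optimal PPS exists.*
3. *If every such sequence has $\mathcal L$-proofs of size $2^{n^{o(1)}}$, then a subexponentially optimal PPS exists.*

*Proof.* Let $M$ be a circuit that outputs strings of length at most $r$. Define a circuit $\mathrm{Ref}(M)$ with input $(\pi,y)$, where $|y|=r$. It computes $\chi=M(\pi)$. If $\chi$ describes a circuit, it outputs the value of $\chi$ on the appropriate prefix of $y$. Otherwise it outputs $0$. We can construct $\mathrm{Ref}(M)$ from $M$ in polynomial time.

Set $\mathcal L^+(M,\pi,\sigma)=M(\pi)$ if $M(\pi)$ describes a circuit and $\mathcal L(\sigma)=\mathrm{Ref}(M)$. Otherwise the value is $\bot$. This is sound: if $M(\pi)$ is satisfiable, then so is $\mathrm{Ref}(M)$.

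Given any PPS $\mathcal M$, let $M_n$ be the standard circuit computing $\mathcal M$ on inputs of length $n$. Then $\psi_n=\mathrm{Ref}(M_n)$ is a uniform unsatisfiable sequence. If $\sigma_n$ is an $\mathcal L$-proof of $\psi_n$, then

$$\pi\mapsto (M_{|\pi|},\pi,\sigma_{|\pi|})$$

translates $\mathcal M$ into $\mathcal L^+$. All three items follow. In item (2), the proof $\sigma_n$ serves as advice. □

**Lemma 13** (After [KMT03])**.** *Suppose that $K$ reduces to $K'$ by a polynomial-time many-one reduction. If $K'$ has a p-optimal (resp. P/poly-optimal) proof system, then so does $K$.*

*Proof.* Let $f$ be the reduction and $Q'$ the system for $K'$. Set $Q(x,\sigma)=x$ if $Q'(\sigma)=f(x)$, and $\bot$ otherwise.

Given a proof system $W$ for $K$, define a proof system for $K'$ by $W'(0\sigma)=Q'(\sigma)$ and $W'(1\sigma)=f(W(\sigma))$, where $f(\bot)=\bot$. If $t$ translates $W'$ into $Q'$, then $\sigma\mapsto(W(\sigma),t(1\sigma))$ translates $W$ into $Q$. □

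## 2.3 Optimal algorithms

Algorithms that decide languages are deterministic. A language $K$ is *paddable* if there is a polynomial-time computable and polynomial-time invertible injection $\mathsf{pad}$ such that $\mathsf{pad}(x,y)\in K$ if and only if $x\in K$. SAT is paddable [BH77].

**Definition 14** (Optimal Algorithm)**.** An algorithm $A$ deciding $K$ is *optimal on a set $X$* if, for every algorithm $B$ deciding $K$, there is a polynomial $p$ with

$$\mathsf{time}_A(x)\le p\big(|x|+\mathsf{time}_B(x)\big)\quad\text{for all }x\in X.$$

It is *optimal* if it is optimal on $\{0,1\}^*$.

**Lemma 15** (After [KP89; Sad99; Mes99])**.** *For a decidable paddable language $K$, the following are equivalent:*

1. *$K$ has a p-optimal proof system;*
2. *some algorithm deciding $K$ is optimal on $K$;*
3. *$K$ has no speedup, that is, some algorithm deciding $K$ runs in polynomial time on every $S\subseteq K$ with $S\in\mathsf P$.*

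*Proof.* $(1)\Rightarrow(2)$. Let $Q$ be p-optimal. On input $x$, run Levin's universal search for a $Q$-proof of $x$, in parallel with any algorithm deciding $K$. For any $B$ deciding $K$, the accepting computations of $B$ form a proof system. So some machine finds a $Q$-proof of each $x\in K$ in time $\mathsf{poly}(|x|+\mathsf{time}_B(x))$. Universal search then does so too.

$(2)\Rightarrow(3)$. Compare the given algorithm with one that first tests membership in $S$.

$(3)\Rightarrow(1)$. Let $A$ be the algorithm. Set $Q(x,y,1^t)=x$ if $A$ accepts $\mathsf{pad}(x,y)$ within $t$ steps, and $\bot$ otherwise. For any proof system $W$ for $K$, the set

$$S=\{\mathsf{pad}(W(\sigma),\sigma): W(\sigma)\neq\bot\}$$

is in P and is contained in $K$. So, for a suitable polynomial $p$, the map $\sigma\mapsto(W(\sigma),\sigma,1^{p(|\sigma|)})$ translates $W$ into $Q$. □

## 2.4 Cryptography

**Definition 16** (NIWI)**.** A *superpolynomially secure NIWI* consists of a randomized polynomial-time prover $P$ and a deterministic polynomial-time verifier $V$. The following must hold for every circuit $\varphi$ with $|\varphi|\le\lambda$.

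- **Completeness:** if $\varphi(w)=1$, then $V(\varphi,\pi,1^\lambda)=1$ for every output $\pi$ of $P(\varphi,w,1^\lambda)$.
- **Perfect soundness:** if $\varphi$ is unsatisfiable, then $V(\varphi,\pi,1^\lambda)=0$ for every $\pi$.
- **Witness indistinguishability:** if $\varphi(w)=\varphi(w')=1$ and $\lambda$ is large enough, then circuits of size at most $h(\lambda)$ distinguish $P(\varphi,w,1^\lambda)$ from $P(\varphi,w',1^\lambda)$ with advantage at most $1/h(\lambda)$. Here $h$ is a fixed superpolynomial bound.

NIWIs can be built from bilinear groups [GOS06], or from trapdoor permutations and a derandomization assumption [BOV07]. They can also be built from obfuscation and one-way permutations [BP15], with a verifier that can be made deterministic if promise-BPP = promise-P.

# 3 SAT versus TAUT

## 3.1 Composing a Circuit with a Hard Language

**Definition 17.** For a language $L$, let

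$$L^{\mathsf{tt}}=\{(\psi,x_1,\dots,x_k):\ \psi\text{ is a circuit with }k\text{ inputs and }\psi(L(x_1),\dots,L(x_k))=0\}.$$

If $L\in\mathsf{NP}\cap\mathsf{coNP}$, then $L^{\mathsf{tt}}\in\mathsf{NP}\cap\mathsf{coNP}$, since one can guess and certify all the bits $L(x_i)$. The language $L^{\mathsf{tt}}$ is also paddable: add an unused input to $\psi$ and put the padding in $x_{k+1}$.

If $\psi$ is unsatisfiable, then $(\psi,\bar x)\in L^{\mathsf{tt}}$ for every tuple $\bar x$. If $\psi$ has just one satisfying assignment, this may still hold for almost every $\bar x$. The next lemma shows that a small circuit can nevertheless certify it for almost none.

**Lemma 18.** *Let $L$ be $h$-hard on average over $\{D_m\}$, and let $h(m)\ge4$. Let $\psi$ be a satisfiable circuit with $k$ inputs. Let $C$ be a circuit of size at most $h(m)$ that accepts a tuple $\bar x$ only if $(\psi,\bar x)\in L^{\mathsf{tt}}$. Then*

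$$\Pr_{\bar x\sim D_m^k}[C(\bar x)=1]\le \frac{8k}{h(m)}.$$

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. Put $\eta=1/h(m)$ and $\xi(x)=2L(x)-1$. All expectations are over $x\sim D_m$.

Let $B$ be any circuit of size at most $h(m)$ that reads one sample. It agrees with $L$ with probability $\frac12+\frac12\mathbb E[\xi\cdot(2B-1)]$. Applying hardness to $B$, to its negation, and to the two constant circuits gives

$$|\mathbb E[\xi\cdot(2B-1)]|<2\eta\qquad\text{and}\qquad|\mathbb E[\xi]|<2\eta.$$

It follows that $|\mathbb E[\xi B]|<2\eta$.

Let $D^{(b)}$ be $D_m$ conditioned on $L(x)=b$. Its density with respect to $D_m$ is $(1\pm\xi)/(1\pm\mathbb E[\xi])$, with the plus sign for $b=1$. In particular, both conditional distributions are defined. Therefore

$$\Big|\Pr_{D^{(b)}}[B=1]-\Pr_{D_m}[B=1]\Big|=\frac{\big|\mathbb E[\xi B]-\mathbb E[\xi]\,\mathbb E[B]\big|}{1\pm\mathbb E[\xi]}\le\frac{4\eta}{1-2\eta}\le 8\eta. \tag{2}$$

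Fix $z$ with $\psi(z)=1$. For $0\le i\le k$, let

$$H_i=D^{(z_1)}\times\dots\times D^{(z_i)}\times D_m^{k-i}.$$

The distributions $H_{i-1}$ and $H_i$ differ only in coordinate $i$. Fixing the other coordinates turns $C$ into a circuit to which (2) applies. So the acceptance probabilities of $C$ on $H_{i-1}$ and $H_i$ differ by at most $8\eta$.

Every tuple in the support of $H_k$ satisfies $(L(x_1),\dots,L(x_k))=z$, so $C$ rejects it. Since $H_0=D_m^k$, the lemma follows. □

## 3.2 Translations as Refutations

**Theorem 19.** *Assume that promise-BPP = promise-P, and let $L$ be hard on average. If $L^{\mathsf{tt}}$ has a p-optimal (resp. P/poly-optimal) proof system, then so does TAUT.*

*Proof.* Let $Q$ be the given proof system, and let $L$ be $h$-hard over $\{D_m\}$. We define a PPS $\mathcal L$. A proof is a triple $(\psi,1^m,T)$. Here $\psi$ has $k$ inputs, and $T$ is a circuit that maps $k$ strings of length at most $\ell(m)$ to a string. The verifier works as follows.

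1. Construct a circuit $C$ that accepts $\bar x$ if and only if $Q(T(\bar x))=(\psi,\bar x)$.
2. Check that $C$ has size at most $h(m)$ and that $24(k+1)\le h(m)$.
3. Run $\mathsf{Test}$ on the circuit that uses its input bits to sample $\bar x\sim D_m^k$ and then outputs $C(\bar x)$.
4. Output $\psi$ if the checks pass and $\mathsf{Test}$ accepts. Otherwise output $\bot$.

This takes polynomial time.

**Soundness.** Suppose that $\psi$ is satisfiable and that step 2 passes. Since $Q$ is sound, $C$ accepts $\bar x$ only if $(\psi,\bar x)\in L^{\mathsf{tt}}$. This holds whatever $T$ is. By Lemma 18, the circuit in step 3 accepts with probability at most $8k/h(m)\le 1/3$. So $\mathsf{Test}$ rejects.

**Short proofs.** Let $\Psi$ be any uniform unsatisfiable sequence. Define

$$W(0\sigma)=Q(\sigma),\qquad W(1\langle 1^n,\bar x\rangle)=(\psi_n,\bar x),$$

where $\bar x$ has one entry for each input of $\psi_n$. All other strings are mapped to $\bot$. Since every $\psi_n$ is unsatisfiable, $W$ is a proof system for $L^{\mathsf{tt}}$.

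Let $t$ be an efficient translation of $W$ into $Q$. Let $T_n$ be a circuit computing $\bar x\mapsto t(1\langle1^n,\bar x\rangle)$ on entries of length at most $\ell(n)$. It has size $\mathsf{poly}(n)$. If $Q$ is p-optimal, it can also be constructed in time $\mathsf{poly}(n)$.

Consider the triple $(\psi_n,1^n,T_n)$. Both $k$ and the size of $C$ are polynomial in $n$, so step 2 passes for all large $n$. The circuit $C$ accepts every tuple, so $\mathsf{Test}$ accepts. Hence the triple is an $\mathcal L$-proof of $\psi_n$.

The system $\mathcal L$ does not depend on $\Psi$. So item (1) (resp. item (2)) of Lemma 12 completes the proof. □

*Proof of Theorem 1.* Let $L\in\mathsf{NP}\cap\mathsf{coNP}$ be hard on average.

$(a)\Rightarrow(b)$. Every language in coNP reduces to TAUT, so Lemma 13 applies.

$(b)\Rightarrow(c)$. Let $K\in\mathsf{NP}\cap\mathsf{coNP}$ be paddable. Its complement has the same two properties. By Lemma 15, one algorithm deciding $K$ is optimal on $K$, and another is optimal on the complement. Run them in parallel.

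$(c)\Rightarrow(a)$. The language $L^{\mathsf{tt}}$ is paddable and lies in $\mathsf{NP}\cap\mathsf{coNP}$. By (c) and Lemma 15, it has a p-optimal proof system. Now apply Theorem 19.

If SAT has a p-optimal proof system, then (b) holds by Lemma 13, and hence so does (a).

For the last claim, suppose that an optimal PPS exists. It has polynomial-size proofs of every uniform unsatisfiable sequence. By item (2) of Lemma 12 and by Lemma 13, every language in coNP has a P/poly-optimal proof system. The converse is the P/poly case of Theorem 19. □

*Proof of Corollary 2.* Suppose that SAT has a p-optimal proof system. By Theorem 1, so does TAUT. A p-optimal proof system for TAUT yields a complete disjoint NP-pair [Raz94] and a complete language for UP [KMT03]. Having p-optimal proof systems for both SAT and TAUT yields a complete language for $\mathsf{NP}\cap\mathsf{coNP}$ [KMT03]. So all four conditions fail. The statement about speedup follows from Lemma 15. □

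## 3.3 Exponential Speedup for SAT

Here the hardness assumption supplies all the derandomization we need.

**Lemma 20.** *Suppose that some $L\in\mathsf{NP}$ is $2^{m^\delta}$-hard on average. Then there is a constant $d\ge1$ such that the acceptance probability of a circuit of size at most $s$ can be estimated deterministically, up to error $1/s$, in time $2^{O((\log s)^d)}$.*

*Proof.* Choose $m=(\log s)^{O(1)}$ large enough that hardness holds at $m$ and $2^{m^\delta}\ge s^g+2$. Then $L_{\le\ell(m)}$ has no circuit of size $s^g$. Compute its truth table in time $2^{\mathsf{poly}(m)}$ and apply Lemma 8. □

*Proof of Theorem 5.* Let $L\in\mathsf{NP}\cap\mathsf{coNP}$ be $h$-hard over $\{D_m\}$, where $h(m)=\lfloor2^{m^\delta}\rfloor$ for large $m$. We may take $\delta$ to be the reciprocal of an integer. Let $f$ reduce $L^{\mathsf{tt}}$ to SAT, and put

$$\varphi_{\psi,m,\bar x}=\mathsf{pad}\big(f(\psi,\bar x),\langle1^m,\bar x\rangle\big).$$

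Fix the algorithm $A$. We define a PPS $\mathcal L_A$ whose proofs are tuples $(\psi,1^m,1^t,1^u)$, where $\psi$ has $k$ inputs and $t\ge1$.

1. Construct a circuit $C$ that accepts $\bar x$ if and only if $A$ accepts $\varphi_{\psi,m,\bar x}$ within $t$ steps.
2. Check that $C$ has size at most $h(m)$ and that $32(k+1)t\le h(m)$.
3. Use Lemma 20 to estimate $p=\Pr_{\bar x\sim D_m^k}[C(\bar x)=1]$ up to error $1/(5t)$. Give up after $u$ steps.
4. Output $\psi$ if the checks pass, the estimation finishes, and the estimate is at least $1/(2t)$. Otherwise output $\bot$.

**Soundness.** Since $A$ is correct, $C$ accepts $\bar x$ only if $(\psi,\bar x)\in L^{\mathsf{tt}}$. Suppose that $\psi$ is satisfiable and that step 2 passes. Lemma 18 gives $p\le 8k/h(m)\le1/(4t)$. So the estimate is below $1/(2t)$.

**The slow instances.** Apply Theorem 11 to $\mathcal L_A$ to obtain $\Psi$ and $\gamma$. Let $S$ be the set of all formulas $\varphi_{\psi_n,n,\bar x}$. They are all satisfiable, because $\psi_n$ is unsatisfiable. Also $S\in\mathsf P$: read $n$ and $\bar x$ from the padding, rebuild the formula, and compare. The sampler $G(1^n)$ draws $\bar x\sim D_n^k$ and outputs $\varphi_{\psi_n,n,\bar x}$.

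Fix $0<\varepsilon<\min(\delta,\gamma/d)$. Take $\psi=\psi_n$, $m=n$ and $t=\lceil2^{n^\varepsilon}\rceil$. The circuit $C$ has size $2^{O(n^\varepsilon)}$, so step 2 passes for all large $n$. The estimation takes $u=2^{O(n^{\varepsilon d})}$ steps.

If $p\ge1/t$, then the estimate exceeds $1/(2t)$, and $\psi_n$ has an $\mathcal L_A$-proof of size $2^{O(n^{\varepsilon d})}$. For large $n$ this is less than $2^{n^\gamma}$, which is impossible. Hence $p<1/t\le2^{-n^\varepsilon}$ for all large $n$. On inputs from $S$, the algorithm $A$ halts only by accepting, so this is the claimed bound. □

# 4 Speedup for Hard Languages in NP

Throughout this section, fix a language $L\in\mathsf{NP}$ with witness relation $R$, a proof system $Q$ for $L$, and a NIWI $(P,V)$. Let $h$ be a superpolynomial bound that serves both the NIWI and the hardness assumption on $L$.

## 4.1 Translating Witness Indistinguishable Proofs

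Let $\varphi_x$ be a circuit, computable from $x$ in polynomial time, whose satisfying assignments are the encodings of the witnesses for $x$. For a circuit $\psi$, let $\varphi_x\vee\psi$ be the disjunction of the two circuits on disjoint sets of inputs.

Given $\psi$ and $m$, let $\lambda=\lambda(\psi,m)$ be a fixed polynomial in $|\psi|+m$. We choose it so that $\lambda\ge\max(m,12)$, and $\lambda\ge|\varphi_x\vee\psi|$ whenever $|x|\le m$.

Let $T$ be a circuit that maps a string $x$ of length at most $m$, together with a NIWI proof $\pi$, to a string. From $T$ we can efficiently construct a circuit $E_T$ such that

$$E_T(x,\pi)=1\iff Q(T(x,\pi))=x.$$

Let $s$ be $\lambda$ plus the size of $E_T$. For $(x,w)\in R$ with $|x|\le m$, define

$$p(x,w)=\Pr\big[E_T\big(x,\,P(\varphi_x\vee\psi,(w,\bar0),1^\lambda)\big)=1\big].$$

This is the probability that $T$ turns an honest NIWI proof into a $Q$-proof.

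There is a constant $a\ge1$, depending only on $R$ and the NIWI, such that the map

$$(x,v,r)\mapsto E_T\big(x,\,P(\varphi_x\vee\psi,v,1^\lambda;r)\big) \tag{3}$$

has an efficiently constructible circuit of size at most $s^a$. Here $r$ denotes the prover's random bits. Put $c=\max(a+2,\,ag)$, with $g$ as in Lemma 8. Call the triple $(\psi,m,T)$ *admissible* if

$$s\le h(\lambda)\qquad\text{and}\qquad s^c\le h(m).$$

Admissibility can be checked in polynomial time when $m$ is given in unary.

**Lemma 21.** *Let $(\psi,m,T)$ be admissible, and suppose that $\psi$ is satisfiable. Then there is a randomized circuit $B$ of size at most $s^a$ such that, for inputs of length at most $m$,*

1. *$B$ never accepts any $x\notin L$, and*
2. *$\Pr[B(x)=1]\ge p(x,w)-1/12$ for every $(x,w)\in R$.*

*Proof.* Let $\psi(z)=1$. Obtain $B$ from (3) by using $v=(\bar0,z)$. This assignment satisfies $\varphi_x\vee\psi$ for every $x$.

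If $B$ accepts $x$, then it has found a $Q$-proof of $x$. This gives item (1).

For item (2), both $(w,\bar0)$ and $(\bar0,z)$ satisfy $\varphi_x\vee\psi$. The circuit $E_T(x,\cdot)$ has size at most $h(\lambda)$. So it distinguishes the two distributions of proofs with advantage at most $1/h(\lambda)$. This is at most $1/12$, since $h(\lambda)\ge s\ge12$. □

**Lemma 22.** *Suppose that $Q$ is P/poly-optimal. Let $\Psi$ be a uniform unsatisfiable sequence, let $0<\varepsilon\le1$ be rational, and put $m=\lceil n^\varepsilon\rceil$. Then there are circuits $T_n$ of size $\mathsf{poly}(n)$ such that, for all large $n$,*

1. *$(\psi_n,m,T_n)$ is admissible, and*
2. *for this triple, $p(x,w)=1$ for all $(x,w)\in R$ with $|x|\le m$.*

*If $Q$ is p-optimal, then $T_n$ can be constructed in time $\mathsf{poly}(n)$.*

*Proof.* Write $\lambda=\lambda(\psi_n,m)$. Define $W(0\sigma)=Q(\sigma)$, and

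$$W(1\langle1^n,x,\pi\rangle)=x\quad\text{if }|x|\le m\text{ and }V(\varphi_x\vee\psi_n,\pi,1^\lambda)=1.$$

All other strings are mapped to $\bot$. If $V$ accepts, then $\varphi_x\vee\psi_n$ is satisfiable, by perfect soundness. Since $\psi_n$ is unsatisfiable, this means that $x\in L$. So $W$ is a proof system for $L$.

Let $t$ be an efficient translation of $W$ into $Q$, and let $T_n$ compute $(x,\pi)\mapsto t(1\langle1^n,x,\pi\rangle)$. The size and uniformity claims are immediate. Item (2) follows from the completeness of the NIWI.

For item (1), note that $s\le\mathsf{poly}(n)$ and $n\le m^{1/\varepsilon}$. So $s^c$ is polynomial in $m$, and $s$ is polynomial in $\lambda\ge m$. Since $h$ is superpolynomial, the triple is admissible for all large $n$. □

## 4.2 Worst-Case Hardness

**Theorem 23.** *Assume that a superpolynomially secure NIWI exists. If some hard language $L\in\mathsf{NP}$ has a P/poly-optimal proof system, then a subexponentially optimal PPS exists.*

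*Proof.* Let $Q$ be the given system. We define a PPS $\mathcal L$ whose proofs are tuples $(\psi,1^m,T,1^u)$. The verifier first checks that $(\psi,m,T)$ is admissible. It then runs the following procedure for at most $u$ steps.

1. Compute the truth table of $L_{\le m}$ by exhaustive search.
2. For every $(x,w)\in R$ with $|x|\le m$, estimate $p(x,w)$ up to error $1/12$, using Lemma 8 with this truth table.

It outputs $\psi$ if the triple is admissible, the procedure finishes, and every estimate is at least $1/2$. Otherwise it outputs $\bot$.

The use of Lemma 8 is valid. Each $p(x,w)$ is the acceptance probability of a circuit of size at most $s^a$, and $L_{\le m}$ has no circuit of size $s^{ag}\le h(m)$. The error is at most $s^{-a}\le1/12$.

Since $s^c\le h(m)\le2^m$, the procedure takes time $2^{O(m^d)}$. The constant $d$ does not depend on $\psi$ or $T$.

**Soundness.** Suppose that $\mathcal L$ outputs a satisfiable $\psi$. Then $p(x,w)\ge1/3$ for all the tested pairs. The circuit $B$ of Lemma 21 therefore accepts each member of $L$ of length at most $m$ with probability at least $1/4$. It never accepts a non-member.

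Take the OR of $4(m+2)$ independent copies of $B$. It misses any given member with probability at most $e^{-(m+2)}$. There are fewer than $2^{m+1}$ inputs, so some fixing of the random bits is correct on all of them. The resulting circuit computes $L_{\le m}$. Since $s\ge\max(m,12)$, its size is at most

$$5(m+2)s^a\le s^{a+2}\le h(m).$$

This contradicts the hardness of $L$.

**Short proofs.** Let $\Psi$ be any uniform unsatisfiable sequence, and let $0<\varepsilon\le1$ be rational. Take $m$ and $T_n$ from Lemma 22, and let $u=2^{O(m^d)}$ be the running time of the procedure. For all large $n$, the triple is admissible and every estimate is at least $11/12$. Hence

$$\mathcal L\text{-}\mathsf{size}(\psi_n)\le\mathsf{poly}(n)+2^{O(n^{\varepsilon d})}.$$

Since $\varepsilon$ can be arbitrarily small, $\mathcal L\text{-}\mathsf{size}(\psi_n)\le2^{n^{o(1)}}$. Item (3) of Lemma 12 completes the proof. □

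*Proof of Theorem 3.* The first conclusion is the contrapositive of Theorem 23. The second follows from the first by Lemma 15. □

## 4.3 Planted Instances and Quadratic Residuosity

With hard planted instances, the exhaustive test can be replaced by sampling. This removes the subexponential loss.

**Theorem 24.** *Assume the following:*

1. (CRYPTO) *there is a superpolynomially secure NIWI, and*
2. (DERANDOMIZATION) *promise-BPP = promise-P.*

*Let $L\in\mathsf{NP}$ have hard planted instances. If $L$ has a p-optimal (resp. P/poly-optimal) proof system, then so does TAUT. If $L\in\mathsf{NP}\cap\mathsf{coNP}$, the converse also holds.*

*Proof.* Let $Q$ be the given system, and let $R$ be the relation used by the planted sampler. We define a PPS $\mathcal L$ whose proofs are triples $(\psi,1^m,T)$. The verifier checks admissibility. It then runs $\mathsf{Test}$ on the circuit that does the following:

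1. sample a planted pair $(x,w)$ with parameter $m$;
2. sample $\pi\sim P(\varphi_x\vee\psi,(w,\bar0),1^\lambda)$;
3. output $E_T(x,\pi)$.

It outputs $\psi$ if the triple is admissible and $\mathsf{Test}$ accepts. Otherwise it outputs $\bot$.

**Soundness.** Suppose that $\mathcal L$ outputs a satisfiable $\psi$. Since $\mathsf{Test}$ accepts, the expectation of $p(x,w)$ over planted pairs exceeds $1/3$. So the circuit $B$ of Lemma 21 accepts a planted $x$ with probability greater than $1/4$. By averaging, we can fix its random bits while keeping this property. The resulting circuit has size at most $s^a\le h(m)$ and accepts only members of $L$. This contradicts Definition 7.

**Short proofs.** Let $\Psi$ be any uniform unsatisfiable sequence, and apply Lemma 22 with $\varepsilon=1$. For all large $n$, the triple $(\psi_n,1^n,T_n)$ is an $\mathcal L$-proof of $\psi_n$. It has polynomial size, and it is computable in polynomial time if $Q$ is p-optimal. Now apply Lemma 12.

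The converse follows from Lemma 13. □

Let $\mathsf{QR}$ be the set of pairs of integers $(N,y)$, with $N\ge1$ and $y\ge0$, such that $y$ is a square modulo $N$. We use the quadratic residuosity assumption in the following form. Let $N$ be the product of two random $\lfloor m/10\rfloor$-bit primes congruent to $3$ modulo $4$, and let $r$ be uniform in $\mathbb Z_N^*$. For some superpolynomial bound $h$ and all large $m$, circuits of size $h(m)$ distinguish $(N,\,r^2\bmod N)$ from $(N,\,-r^2\bmod N)$ with advantage at most $1/h(m)$.

*Proof of Theorem 4.* We check three properties of $\mathsf{QR}$.

- It lies in $\mathsf{NP}\cap\mathsf{coNP}$, since the factorization of $N$ certifies either answer.
- It is paddable. To pad with a string $v$, replace $y$ by $(y\bmod N)+Nj$, where the integer $j$ encodes the pair $(y,v)$.
- It has hard planted instances. Sample $(N,\,r^2\bmod N)$ with witness $r$. In the exponentially unlikely event that sampling fails, output a fixed solved instance. The number $-r^2$ is never a square modulo such an $N$. So a circuit of size $h(m)$ that accepts only members of $\mathsf{QR}$ accepts the planted instance with probability $o(1)$.

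Suppose that $\mathsf{QR}$ has an optimal algorithm. By Lemma 15 it has a p-optimal proof system, and by Theorem 24 so does TAUT.

Conversely, suppose that TAUT has a p-optimal proof system. By Lemma 13, so do $\mathsf{QR}$ and its complement. Running the two algorithms given by Lemma 15 in parallel yields an optimal algorithm. □

## 4.4 Speedup from Obfuscation

**Corollary 25.** *Assume the following:*

1. (CRYPTO) *subexponentially secure indistinguishability obfuscation exists, in the sense of [GJK26, Definition 13],*
2. (PROOF COMPLEXITY) *no PPS is infinitely-often subexponentially optimal, and*
3. (DERANDOMIZATION) *promise-BPP = promise-P.*

*Then the conclusions of Theorem 3 hold, and SAT is hard. In particular, SAT has no p-optimal proof system and has a speedup.*

*Proof.* These three assumptions yield a subexponentially secure NIWI with a deterministic verifier and perfect soundness [GJK26, Lemmas 16, 17 and 31, and the proof of Corollary 39]. By Theorem 11, no PPS is subexponentially optimal. So Theorem 3 applies.

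By [GJK26, Theorem 3], $\mathsf{NP}\not\subseteq\mathsf{io\text{-}SIZE}[2^{n^{o(1)}}]$. Since SAT is NP-complete, it is hard for a quasipolynomial bound $h$. □

# 5 Open Questions

Can the hardness assumption in Corollary 2 be replaced by the existence of one-way functions, or by worst-case hardness of $\mathsf{NP}\cap\mathsf{coNP}$? Can the NIWI in Theorem 3 be avoided? Do standard assumptions give the converse implication, from a p-optimal proof system for TAUT to one for SAT? Do they allow one to derive, from the non-existence of an optimal PPS, that TFNP has no complete problem?
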